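# Cooperative Multi-player Bandit Optimization: A Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a team of players who observe only their own rewards and pass them on over a Markovian communication graph. Bistritz and Bambos proposed a bandit algorithm for maximizing the sum of rewards, with step size of order $t^{-p}$ and sampling radius of order $t^{-q}$. Their main theorem states that, for $C^2$ rewards on compact convex action sets, it converges with probability 1 to the set of stationary points.

We give a short, self-contained convergence proof. Like theirs, it assumes a long enough memory, a small enough truncation threshold and $p-q>1/2$. It also needs one of three conditions: $p+2q>1$, a concave sum of rewards, or a set of stationary values that contains no interval. Some such condition is unavoidable. We construct a $C^2$ game in which convergence fails with positive probability for every pair of exponents in their range with $p+2q\le1$. Thus we prove the original statement for exactly those exponents in its range for which it is true.

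## 1 Introduction

In the algorithm of [1], each player estimates the gradient of the sum of rewards from delayed samples, some of which never arrive. The analysis in [1] covers the exponents

$$0<p,q\le 1,\qquad p-q>\tfrac12,\qquad p>\tfrac{3+q}{4}.\tag{1}$$

It proves that the players' memory is an ergodic chain, applies Markov tail bounds on blocks of optimized length, and then invokes the Kushner–Clark theorem.

Our proof (Sections 4–6) uses none of these steps. One Poisson equation handles both the missing rewards and the estimation of their frequencies. One inequality for the Moreau envelope then gives convergence. Beyond basic facts on finite Markov chains, the only probabilistic tools are $L^2$ martingale convergence and Kronecker's lemma. The last condition in (1) is not needed.

**We do not prove the theorem of [1] on all of (1), because it is false there.** Its nonconcave part fails whenever $p+2q\le1$, for example at $p=0.8$, $q=0.1$. Sections 7–10 prove this and play no role in the convergence proof. The concave part holds on all of (1), and we prove it in full.

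### 1.1 Related Work

We know of no other proof of the theorem of [1]. The Moreau envelope was used as a Lyapunov function for projected stochastic gradient methods by Davis and Drusvyatskiy [2]. The closest work to our convergence proof is that of Alacaoglu and Lyu [3], who extend this approach to Markovian data. Their gradient estimates are unbiased in stationarity and have bounded conditional mean norm. Ours are biased, delayed and of growing size. The Poisson equation technique is classical [4], and level-crossing arguments like ours appear in [5, 6].

Conditions on the stationary values are customary in the ODE method [6, 7]. They exclude Whitney's functions, which are not constant on a connected set of critical points [8]. Hurley [9] used such a function to build a gradient flow with noncritical chain recurrent points, and Ríos-Zertuche [10] gave related examples for the subgradient method. The Kushner–Clark theorem, as quoted in [1], has no such condition, and this is where the argument of [1] breaks.

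We obtain a Whitney function from Assouad's embedding, following Hajłasz [11]. The additional work is to make the algorithm's own bias, which we cannot choose freely, carry the players along the critical set.

## 2 Problem Formulation

We take the model, the algorithm and the claim of [1] from its abstract and its supplementary proofs (Sections 8–12 there). Its main text was not available to us, so we state every assumption explicitly.

Player $n\in\{1,\dots,N\}$ has a compact convex action set $\mathcal A_n\subset\mathbb R^{d_n}$ containing the ball of radius $r$ around $\theta_n$. Its reward $u_n$ is $C^2$ near $\mathcal A=\prod_n\mathcal A_n$. Let $U=\sum_n u_n$, and let $\nabla_n$ be the gradient in player $n$'s action.

**Definition 1 (Stationary points).** Let

$$\mathcal K=\{x\in\mathcal A:\ \langle\nabla U(x),y-x\rangle\le0\text{ for all }y\in\mathcal A\}.$$

In [1], $\mathcal A$ is described by $C^1$ inequalities with linearly independent active gradients. By the Lagrange multiplier rule, $\mathcal K$ is then the set of KKT points.

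**Definition 2 (Communication).** The graph $G(t)$ is an ergodic Markov chain on a finite set of graphs whose union is connected. Players store rewards, tagged by owner and age, up to age $M$. Each turn they send a random selection of these to their neighbors. The law of the selection depends only on the current graph and tags. The protocol is *proper*: each stored reward has positive probability of being sent to each neighbor.

The graph and the tags form a finite Markov chain $\Gamma(t)$. Let $I_m^n(t)$ be the indicator that at turn $t$ player $n$ holds player $m$'s reward from turn $t-M$. It is a function of $\Gamma(t)$. Let $\pi_{\min}$ be the smallest stationary mean of $I_m^n$, over all $n,m$ and all closed classes of $\Gamma$. We do not need the closed class to be unique.

**Algorithm 1 ([1]).** Fix $X(1)\in\mathcal A$ and $\varepsilon_0>0$. Let $\eta(t)=\eta_0t^{-p}$ and $\delta(t)=\delta_0t^{-q}$, with $\eta_0>0$ and $0<\delta_0\le r$. At turn $t$, player $n$ does the following.

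1. Draw $Z_n(t)$ uniformly from the unit sphere, independently of all other draws and of $\Gamma$. Play
$$\tilde X_n(t)=X_n(t)+\delta(t)\Big(Z_n(t)-\frac{X_n(t)-\theta_n}{r}\Big).$$
2. Communicate. Set $p_m^n(t)=\frac1t\sum_{\tau\le t}I_m^n(\tau)$ and $a_m^n(t)=1/\max\{p_m^n(t),\varepsilon_0\}$.
3. Let $X_n(t+1)$ be the projection of $X_n(t)+\eta(t)Y_n(t)$ onto $\mathcal A_n$, where $Y_n(t)=0$ for $t\le M$ and otherwise
$$Y_n(t)=\frac{d_nZ_n(t-M)}{\delta(t-M)}\sum_{m}a_m^n(t)\,I_m^n(t)\,u_m\big(\tilde X(t-M)\big).$$

Let $\mathcal F(t)$ be generated by $\Gamma(\tau)$ for $\tau\le t$ and $Z(\tau)$ for $\tau<t-M$. Then $X(t)$ and $a_m^n(t)$ are $\mathcal F(t)$-measurable, $Y(t)$ is $\mathcal F(t+1)$-measurable, and $Z(t-M)$ is independent of $\mathcal F(t)$.

## 3 Main Results

**Theorem 1.** *Let $M$ be large enough that $\pi_{\min}>0$ (see Lemma 1), and let $0<\varepsilon_0\le\pi_{\min}$. Let $0<p,q\le1$ with $p-q>\frac12$. Then, with probability 1:*

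1. *If $p+2q>1$, or if $U(\mathcal K)$ has empty interior, then $\operatorname{dist}(X(t),\mathcal K)\to0$.*
2. *If $U$ is concave, then $\operatorname{dist}(X(t),\arg\max_{\mathcal A}U)\to0$.*
3. *In all cases, for every $\varepsilon>0$, the $\eta$-weighted fraction of turns $\tau\le t$ with $\operatorname{dist}(X(\tau),\mathcal K)\ge\varepsilon$ tends to zero.*

**Theorem 2.** *There is a game with $C^2$ rewards, intervals as action sets, $\theta=0$, $r=1$ and a constant complete graph on which every reward is broadcast at once, with the following property. Let $p,q$ satisfy (1) and $p+2q\le1$. Then for all $M\ge1$, $\eta_0>0$ and $\delta_0,\varepsilon_0\in(0,1]$, Algorithm 1 started at $X(1)=0$ satisfies*

$$\mathbb P\Big(\limsup_{t\to\infty}\operatorname{dist}(X(t),\mathcal K)>0\Big)>0.$$

Hence, within (1), convergence to $\mathcal K$ holds for all games if and only if $p+2q>1$.

## 4 Lemma 1 - Markov Communication

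Let $\pi_m^n$ be the stationary mean of $I_m^n$ on the closed class that $\Gamma$ eventually enters.

**Lemma 1.**

1. *For all sufficiently large $M$, $\pi_{\min}>0$.*
2. *Let $c(t)$ be $\mathcal F(t)$-measurable, with $\sum_t\mathbb E\,c(t)^2<\infty$ and $\sum_t|c(t+1)-c(t)|<\infty$. Then $\sum_tc(t)(I_m^n(t)-\pi_m^n)$ converges with probability 1.*

*Proof.* Fix a path from $m$ to $n$ in the union graph. From any starting graph, $G(t)$ can offer the edges of this path in order, within a number of turns that does not depend on $M$. By properness, a fresh reward of $m$ follows the path with positive probability. For large $M$, every state of $\Gamma$ therefore leads to a state with $I_m^n=1$. So every closed class contains such a state, which proves part 1.

Let $P$ be the transition matrix of $\Gamma$. On a closed class, the kernel of $\mathrm{Id}-P$ consists of the constants, so its range consists of all functions with stationary mean zero. Solve $\varphi-P\varphi=I_m^n-\pi_m^n$ on each closed class, and put $\varphi=0$ elsewhere. For all large $t$,

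$$I_m^n(t)-\pi_m^n=\big[\varphi(\Gamma(t+1))-P\varphi(\Gamma(t))\big]+\big[\varphi(\Gamma(t))-\varphi(\Gamma(t+1))\big].$$

Multiply by $c(t)$ and sum. The first bracket gives a martingale bounded in $L^2$. The second gives a convergent series by summation by parts. □

## 5 Lemma 2 - Bias and Noise

**Lemma 2.** *Under the assumptions of Theorem 1, we can write $Y(t)=\nabla U(X(t))+\beta(t)+\xi(t)$ so that:*

1. *$\beta(t)=O(\delta(t))$ with probability 1.*
2. *For each Lipschitz vector field $f$ on $\mathcal A$, the series $\sum_t\eta(t)\langle f(X(t)),\xi(t)\rangle$ converges with probability 1.*

*Proof.* The assumptions give $q<\frac12$, $\sum\eta^2/\delta^2<\infty$ and $\eta/\delta=O(\delta)$. With deterministic constants,

$$\|Y(t)\|=O(1/\delta(t)),\qquad\|X(t+1)-X(t)\|=O(\eta(t)/\delta(t)).\tag{2}$$

Lemma 1 with $c(t)=t^{q-1}$, followed by Kronecker's lemma, gives $p_m^n(t)-\pi_m^n=o(t^{-q})$. Since $\pi_m^n\ge\varepsilon_0$, we get $a_m^n(t)=1/\pi_m^n+O(\delta(t))$. Therefore

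$$\begin{aligned}\mathbb E\{Y_n(t)\mid\mathcal F(t)\}&\underset{(a)}{=}\sum_ma_m^n(t)I_m^n(t)\,\nabla_nu_m(X(t-M))+O(\delta(t))\\&\underset{(b)}{=}\sum_m\frac{I_m^n(t)}{\pi_m^n}\nabla_nu_m(X(t))+O(\delta(t)).\end{aligned}$$

In (a) we expand $u_m(\tilde X(t-M))$ to first order around $X(t-M)$. We then use $\mathbb EZ_n=0$, $\mathbb E\{d_nZ_nZ_n^{\mathsf T}\}=\mathrm{Id}$ and the independence of the players' draws. Step (b) uses (2) and the estimate of $a_m^n$.

Let $\beta_n(t)$ be the last $O(\delta(t))$ term. What remains is

$$\xi_n(t)=\big[Y_n(t)-\mathbb E\{Y_n(t)\mid\mathcal F(t)\}\big]+\sum_m\frac{I_m^n(t)-\pi_m^n}{\pi_m^n}\nabla_nu_m(X(t)).$$

In the series of part 2, the bracket contributes a martingale with increments $O(\eta/\delta)$, which converges. For each other term, apply Lemma 1 with

$$c(t)=\eta(t)\langle f_n(X(t)),\nabla_nu_m(X(t))\rangle.$$

This is allowed because $c(t)=O(\eta(t))$ and, by (2), its increments are $O\big(\eta(t)-\eta(t+1)+\eta(t)^2/\delta(t)\big)$, which is summable. □

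## 6 Proof of Theorem 1

*Proof.* Let $L>0$ be a Lipschitz constant of $\nabla U$ on $\mathcal A$, and define the continuous function

$$V(x)=\max_{y\in\mathcal A}\big\{U(y)-L\|y-x\|^2\big\},\qquad x\in\mathcal A.$$

The maximand is strongly concave. Its maximizer $\hat x=x+R(x)$ is characterized by

$$\langle\nabla U(\hat x)-2LR(x),\,y-\hat x\rangle\le0\quad\text{for all }y\in\mathcal A.\tag{3}$$

This has three consequences.

- $R(x)=0$ exactly when $x\in\mathcal K$, and then $V(x)=U(x)$.
- Taking $y=x$ gives $\langle\nabla U(x),R(x)\rangle\ge L\|R(x)\|^2$.
- Adding (3) for the pairs $(x,y)=(x,\hat x')$ and $(x',\hat x)$ gives $\|\hat x-\hat x'\|\le2\|x-x'\|$. So $R$ is Lipschitz.

Fix an outcome for which Lemma 2 holds with $f=R$, with $f(x)=x$, and with $f$ equal to each coordinate vector. The rest of the proof is deterministic.

**Step 1: The Lyapunov inequality.** Projection does not increase the distance to any $y\in\mathcal A$, so

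$$\|X(t+1)-y\|^2\le\|X(t)-y\|^2-2\eta(t)\langle y-X(t),Y(t)\rangle+\eta(t)^2\|Y(t)\|^2.\tag{4}$$

Write $R=R(X(t))$ and use $y=X(t)+R$ as a candidate in $V(X(t+1))$. Omitting the time index on the right,

$$V(X(t+1))-V(X(t))\underset{(a)}{\ge}2L\eta\langle R,Y\rangle-L\eta^2\|Y\|^2\underset{(b)}{\ge}\eta\big(L^2\|R\|^2-\|\beta\|^2\big)+s(t),$$

where $s(t)=2L\eta\langle R,\xi\rangle-L\eta^2\|Y\|^2$. Here (a) is (4), and (b) uses $\langle\nabla U,R\rangle\ge L\|R\|^2$ and $2L\langle R,\beta\rangle\ge-L^2\|R\|^2-\|\beta\|^2$.

By Lemma 2 and (2), $\sum s(t)$ converges. Hence $W(t)=V(X(t))+\sum_{\tau\ge t}s(\tau)$ is bounded, $W(t)-V(X(t))\to0$, and

$$W(t+1)-W(t)\ge\eta(t)\big(L^2\|R(X(t))\|^2-\|\beta(t)\|^2\big).\tag{5}$$

Since $\beta\to0$ and $\sum\eta=\infty$, summing (5) shows that the $\eta$-weighted average of $\|R\|^2$ tends to zero. By compactness, this proves part 3.

**Step 2: Under either condition of part 1, $W$ converges.** If $p+2q>1$, then $\sum\eta\|\beta\|^2<\infty$. By (5), the bounded sequence $W(t)+\sum_{\tau<t}\eta(\tau)\|\beta(\tau)\|^2$ is nondecreasing, so $W$ converges.

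Now let $U(\mathcal K)$ have empty interior. If $W$ does not converge, choose $c\notin U(\mathcal K)$ with $\liminf W<c<\limsup W$. By compactness, there is $\varepsilon>0$ such that $\|R\|\ge\varepsilon$ wherever $|V-c|\le2\varepsilon$. For large $t$, (5) shows that $W$ cannot decrease from a value in $[c,c+\varepsilon]$, and cannot drop by more than $\varepsilon$ in one turn. So $W(t)\ge c$ implies $W(t+1)\ge c$, contradicting the choice of $c$.

**Step 3: If $W$ converges, every limit point is stationary.** Suppose that $X(t_j)\to y$ and $R(y)\ne0$. The series $\sum\eta\langle y-X,\xi\rangle$ converges by linearity. Summing (4) therefore gives a constant $C$ such that, uniformly in $t\ge t_j$,

$$\|X(t)-y\|^2\le C\sum_{t_j\le\tau<t}\eta(\tau)+o(1)\qquad(j\to\infty).$$

Choose $T>0$ so that $\|R\|\ge\|R(y)\|/2$ within distance $\sqrt{2CT}$ of $y$. Let $t_j'$ be the first $t$ at which the sum above reaches $T$. For large $j$, the iterates $X(t)$ with $t_j\le t<t_j'$ stay within that distance. Then (5) gives

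$$W(t_j')-W(t_j)\ge\tfrac14TL^2\|R(y)\|^2-o(1),$$

which contradicts the convergence of $W$. This proves part 1.

If $U$ is concave, then $\mathcal K=\arg\max_{\mathcal A}U$ and $U(\mathcal K)$ is a single point. So part 2 follows from part 1. □

## 7 Lemma 3 - A Game with a Circulating Bias

We now turn to Theorem 2, reusing the letters $x,y,s,c$ with new meanings. We build a function $k$ that is not constant along a curve of its critical points. The algorithm's bias will move the players back and forth along this curve, forcing another player to switch between the ends of its interval infinitely often.

### 7.1 The Critical Curve

For $\delta>0$, put

$$\mu=\mu(\delta)=\big(\log(3+1/\delta)\big)^{-1/10},\qquad h=h(\delta)=\delta^2\mu^2.$$

Then $0<\delta\mu'/\mu\le\mu^{10}/10$, so $2\le\delta h'/h\le2.2$. Also $\mu^{(j)}=O(\mu\delta^{-j})$. All estimates below are for bounded $\delta$.

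The function $\rho=(h^{-1})^2$ is increasing, $\rho(s)/s$ is nonincreasing, and $\rho(s/4)\le\rho(s)/2$. So $\rho(|s-s'|)$ is a doubling metric on $\mathbb R$. Theorem 3 of Section 10 gives a curve $\gamma:\mathbb R\to\mathbb R^d$ with $\gamma(0)=0$ and

$$h(\|\gamma(s)-\gamma(s')\|)\asymp|s-s'|.$$

Theorem 4 with $\omega=\mu^2$ then gives $k\in C^2(\mathbb R^d)$ with

$$|k(x)-s|\le Ch(\|x-\gamma(s)\|)\qquad\text{for }|s|\le4.\tag{6}$$

Using smooth compactly supported kernels, let $\gamma_\delta$ be $\gamma$ mollified at width $h$, and let $k_\delta$ be $k$ mollified at width $\delta$. Suppose that $|s|\le4$ and $x-\gamma(s)=O(\delta)$. Subtracting the constants $\gamma(s)$ and $s$, respectively, and differentiating the kernels gives

$$\begin{aligned}\gamma_\delta(s)-\gamma(s)&=O(\delta),&\partial_s^i\partial_\delta^j\gamma_\delta(s)&=O(h^{-i}\delta^{1-j})&&(i+j\ge1),\\k_\delta(x)-s&=O(h),&D^j_{x,\delta}k_\delta(x)&=O(h\delta^{-j})&&(j\ge1).\end{aligned}\tag{7}$$

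### 7.2 The Desired Bias

For $y=(x,v)\in\mathbb R^d\times\mathbb R$, define

$$S=k_\delta(x)+\frac h\delta v,\qquad S^*=2\sin\log\mu,\qquad\Phi_1=\frac{x-\gamma_\delta(S)}{C_0\delta},\qquad\Phi_2=S-S^*.$$

Think of $S$ as a position on the curve and of $S^*$ as a slowly moving target. If $\|y\|\le\delta$, then (7) gives $S=O(h)$ and hence $x-\gamma_\delta(S)=O(\delta)$. Fix $C_0$ so that $\|\Phi_1\|\le\frac18$ for such $y$ and small $\delta$.

Define a vector field by

$$b_x=-C_0\delta\mu\,\Phi_1,\qquad b_v=-\delta\mu^{3/2}\Phi_2-\frac\delta h\langle\nabla k_\delta(x),b_x\rangle.$$

It satisfies

$$\langle\nabla_yS,(b_x,b_v)\rangle=-h\mu^{3/2}\Phi_2.\tag{8}$$

Let $b(y,\delta)=\chi(\|\Phi_1\|^2+\Phi_2^2)\,(b_x,b_v)$, where $\chi$ is smooth, equals 1 on $[0,1]$ and vanishes on $[2,\infty)$.

Where $\|\Phi_1\|^2+\Phi_2^2\le2$, we have $|S|\le4$ and $x-\gamma(S)=O(\delta)$. So (7) applies with $s=S$ and gives $v=O(\delta)$. On this region, the chain rule in $(y,\delta)$ gives

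$$D^jS=O(h\delta^{-j})\ \ (j\ge1),\qquad D^j\Phi_i=O(\delta^{-j}),\quad D^jb=O(\mu\delta^{1-j})\ \ (j\ge0).\tag{9}$$

The bound on $b$ holds everywhere, because $b$ vanishes outside this region.

### 7.3 The Game

All actions are scalar, so each $Z_n$ is a random sign. For each of the $d+1$ coordinates of $y$, take two players with actions $\alpha_i,\alpha_i'$, and use the orthogonal coordinates

$$y_i=\frac{\alpha_i+2\alpha_i'}{\sqrt5},\qquad e_i=\frac{2\alpha_i-\alpha_i'}{\sqrt5}.$$

Add three players with actions $w,z,c$. The action $z$ lies in $[-1,1]$. All others lie in $[-B,B]$, where $B=2+\max_{|s|\le4}\|\gamma(s)\|$.

Write $Z^y,Z^e,Z^w$ for the corresponding components of $Z$. The four sign patterns of a pair give four different values of $Z_i^e$. Hence there is a smooth compactly supported $\psi$ with $Z^y=\psi(Z^e)$, applied coordinatewise. Put $H=0$ for $w=0$, and otherwise

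$$H(y,e,w)=|w|\,\Big\langle\psi\big(\tfrac e{|w|}\big),\ b\Big((1+|w|)y-|w|\,\psi\big(\tfrac e{|w|}\big),\,|w|\Big)\Big\rangle.$$

By (9), $D^jH=O(\mu(|w|)\,|w|^{2-j})$ on bounded sets for $j=0,1,2$. Since $\mu(0+)=0$, the function $H$ is $C^2$. Define

$$U_0=z\,k(x)+\tfrac12z^2-\tfrac12(\|e\|^2+w^2)+H(y,e,w),\qquad U=U_0-U_0(c\mathbf 1),\qquad u_m=U/N.$$

Here $c\mathbf 1$ is the profile in which all the other players play $c$. The subtracted term depends only on $c$, and makes $U$ vanish whenever all players play the same number.

A bar will denote the $(y,e,w)$ components of a vector. Define

$$F(X,\delta)=\frac1\delta\,\mathbb E\big\{\bar Z\,U((1-\delta)X+\delta Z)\big\},\qquad\Phi_3=\frac{(e,w)}{\delta\mu}.$$

**Lemma 3.** *Let $\delta$ be small, and let $X^\circ=(y,e,w)$ satisfy $\|\Phi_i(X^\circ,\delta)\|\le\frac14$ for $i=1,2,3$. If $X\in\mathcal A$ and $\|\bar X-X^\circ\|+|\delta'-\delta|=O(\delta\mu^2)$, then*

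$$F(X,\delta')=\big(b(y,\delta),-e,-w\big)+O(\delta\mu^2).$$

*Proof.* For every value of $Z$, the played point $(1-\delta')X+\delta'Z$ has components

$$\tilde y=(1-\delta)y+\delta Z^y+O(\delta\mu^2),\qquad(\tilde e,\tilde w)=\delta(Z^e,Z^w)+O(\delta\mu).$$

We compute the contribution of each term of $U$ to $F$.

- Terms that depend only on $z$ or $c$ contribute zero, by independence.
- By (6), $\tilde z\,k(\tilde x)=\tilde zS+O(h)$, where $S=S(y,\delta)$. This contributes $O(h/\delta)=O(\delta\mu^2)$.
- The quadratic in $(e,w)$ contributes exactly its gradient at $(1-\delta')X$, because $Z$ is symmetric and $\mathbb EZZ^{\mathsf T}=\mathrm{Id}$. This is $(0,-e,-w)+O(\delta\mu^2)$.
- We have $|\tilde w|=\delta+O(\delta\mu)$ and $\psi(\tilde e/|\tilde w|)=Z^y+O(\mu)$. So $H$ evaluates $b$ at $(y,\delta)+O(\delta\mu)$. By (9), $H=\delta\langle Z^y,b(y,\delta)\rangle+O(\delta^2\mu^2)$, which contributes $(b(y,\delta),0,0)+O(\delta\mu^2)$. □

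## 8 Lemma 4 - Tracking the Target

**Lemma 4.** *Under the assumptions of Theorem 2, with positive probability,*

$$\limsup_{t\to\infty}|k(x(t))-S^*(\delta(t))|\le\tfrac14.$$

*Proof.* The assumptions give

$$p-2q\ge2p-1>\tfrac12,\qquad 1/t=O(\eta\delta^2).\tag{10}$$

All rewards arrive, so the weights $a_m^n(t)$ share a deterministic value $a(t)$, which lies in $[1,2]$ for large $t$.

Choose a large $t_0$ with $|S^*(\delta(t_0))|\le\frac18$. No constant below depends on $t_0$. Condition on the event that $Z(t)=\mathbf 1$ for all $t<t_0-M$, which has positive probability. By induction, all rewards in those turns vanish and $X(t_0)=0$.

For $t\ge t_0$, write

$$\bar Y(t)=a(t)F\big(X(t-M),\delta(t-M)\big)+\zeta(t),$$

where $\zeta(t)=O(1/\delta)$ is a martingale difference. By (10), $\sum(\eta/(\delta^2\mu^2))^2<\infty$. For large $t_0$, Doob's inequality shows that, with conditional probability at least $\frac12$, all partial sums of $\sum_{t\ge t_0}\eta\zeta/(\delta\mu^2)$ have norm at most $\frac12$. We work on this event. Since $\delta\mu^2$ decreases in $t$, summation by parts gives

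$$\Big\|\sum_{\tau\ge t}\eta(\tau)\zeta(\tau)\Big\|\le\delta(t)\,\mu(\delta(t))^2\qquad(t\ge t_0).$$

Put $X^\circ(t)=\bar X(t)+\sum_{\tau\ge t}\eta(\tau)\zeta(\tau)$ and interpolate linearly between turns. We claim that

$$\|\Phi_i(X^\circ(\tau),\delta(\tau))\|<\tfrac14\qquad\text{for }i=1,2,3\text{ and all real }\tau\ge t_0.$$

This holds at $t_0$, by the choices of $C_0$ and $t_0$. Suppose it first fails at $\tau\in(t,t+1]$.

At turn $t$ we have $\|\bar X(t)\|\le B-1$, and the step is $o(1)$, so the projection does not act on these players. Thus, on $[t,t+1]$, $X^\circ$ has velocity $\bar\eta F(X(t-M),\delta(t-M))$, where $\bar\eta=a(t)\eta(t)$. By (2) and (10),

$$\bar X(t-M)-X^\circ(\tau)=O(\delta\mu^2+\eta/\delta)=O(\delta\mu^2),\qquad\delta(t-M)-\delta(\tau)=O(\delta/t).$$

So Lemma 3 applies at $(X^\circ(\tau),\delta(\tau))$, where the cutoff $\chi$ equals 1.

Take left derivatives at $\tau$. We have $\dot\delta=O(\delta/t)$. Equations (8)–(10) give

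$$\dot S=\bar\eta\big(-h\mu^{3/2}\Phi_2+O(h\mu^2)\big),\qquad\dot S^*=O(\mu^{10}/t)=O(\bar\eta h\mu^2).$$

Consequently,

$$\begin{aligned}\dot\Phi_1&\underset{(a)}{=}\bar\eta\big(-\mu\Phi_1+O(\mu^2)\big)+O(|\dot S|/h)+O(1/t)=-\bar\eta\mu\big(\Phi_1+O(\mu^{1/2})\big),\\\dot\Phi_2&=-\bar\eta h\mu^{3/2}\big(\Phi_2+O(\mu^{1/2})\big),\\\dot\Phi_3&=-\bar\eta\big(\Phi_3+O(\mu)\big),\end{aligned}$$

where (a) uses the bounds on $\gamma_\delta$ in (7). For large $t_0$, any $\|\Phi_i\|$ that equals $\frac14$ therefore has a strictly negative left derivative. This is impossible at the first time it reaches $\frac14$, so the claim holds.

Finally, let $S$ be evaluated at $(X^\circ(t),\delta(t))$. The claim gives $|S-S^*|<\frac14$ and $x(t)-\gamma(S)=O(\delta)$. By (6), $k(x(t))=S+o(1)$. □

## 9 Proof of Theorem 2

*Proof.* We have $\partial_zU=k(x)+z$. So every point of $\mathcal K$ satisfies

$$k>1\Rightarrow z=1,\qquad k<-1\Rightarrow z=-1,\qquad|z|<1\Rightarrow k=-z.\tag{11}$$

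Work on the event of Lemma 4, and suppose that $\operatorname{dist}(X(t),\mathcal K)\to0$. There are arbitrarily late intervals of turns during which $S^*$ decreases monotonically from $2-o(1)$ to $-2+o(1)$. By Lemma 4 and (11), $z$ is near $1$ at the start of such an interval and near $-1$ at its end.

The steps tend to zero, so the interval contains turns $t<t'$ with $z(t)=\frac12+o(1)$ and $z(t')=-\frac12+o(1)$. By (11), $k(x(t'))-k(x(t))=1+o(1)$. Lemma 4 then gives

$$S^*(\delta(t'))-S^*(\delta(t))\ge\tfrac12-o(1),$$

although $S^*$ decreases on the interval. This is a contradiction. □

## 10 Embedding and Extension - The Assouad and Whitney–Glaeser Theorems

The following two published results are used only for Theorem 2. We state the special cases we need.

**Theorem 3 (Assouad [12]).** *Let $(E,\rho)$ be a doubling metric space, meaning that every ball is covered by a bounded number of balls of half its radius. Then there are $d$, $C$ and $\gamma:E\to\mathbb R^d$ such that*

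$$C^{-1}\rho(s,s')^{1/2}\le\|\gamma(s)-\gamma(s')\|\le C\rho(s,s')^{1/2}\qquad(s,s'\in E).$$

**Theorem 4 (Whitney–Glaeser; see [13, Chapter VI]).** *Let $\omega$ be continuous and increasing, with $\omega(0)=0$ and $\omega(\delta)/\delta$ nonincreasing. Let $E\subset\mathbb R^d$ be compact, and let $f:E\to\mathbb R$ satisfy*

$$|f(x)-f(x')|\le C\|x-x'\|^2\omega(\|x-x'\|)\qquad(x,x'\in E).$$

*Then $f$ extends to $k\in C^2(\mathbb R^d)$ whose gradient and Hessian vanish on $E$ and whose Hessian has modulus of continuity $O(\omega)$. In particular,*

$$|k(x)-f(x')|\le C'\|x-x'\|^2\omega(\|x-x'\|)\qquad(x\in\mathbb R^d,\ x'\in E).$$
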